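# Convergence of Preconditioned Triangular Flows and Application to the Hartree-Fock Functional in the Whole Space

Claude

*Autonomous unpublished manuscript*

Alouges and Audouze proved that their triangular flow generically sorts the eigenvectors of a symmetric matrix with simple eigenvalues, each nested subspace converging at the rate of its own spectral gap. We extend this theorem to a preconditioned triangular flow, and to the real spinless Hartree-Fock functional in $H^1(\mathbb R^3)$, for $N$ electrons and total nuclear charge $Z>N-1$. The density matrix converges from every initial family whose Gram matrix is smaller than the identity, whatever its energy, and from every orthonormal family below the first ionization threshold. For generic data of either kind, the limit is an Aufbau solution, and the first $p$ orbitals converge to the $p$ lowest levels whenever the $p$-th gap is open. Our preconditioner does not act on the rotations among the orbitals. We show that a general preconditioner applied on the whole tangent space, as in the original construction, can create periodic orbits.

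*Keywords: quantum chemistry; diagonalization; gradient flows; preconditioning; Hartree-Fock equations*

## I. INTRODUCTION

The Hartree-Fock equations require $N$ orthonormal orbitals to be eigenfunctions of an operator which depends on them. A gradient flow of the energy only determines the space spanned by the orbitals. To obtain the orbitals themselves, Alouges and Audouze [1] introduced a triangular flow. Their Theorem 4.1 concerns a symmetric matrix with eigenvalues $\lambda_1<\dots<\lambda_n$: generically, the span of the first $p$ vectors converges like $e^{-(\lambda_{p+1}-\lambda_p)t}$. They also wrote nonlinear and preconditioned versions of the flow, without a convergence proof.

The linear flow is a continuous form of the QR algorithm and is well understood [2, 3]; see [4] for a related iteration. In the nonlinear case, Levitt [5] used the Łojasiewicz inequality to prove that gradient descent converges to a Hartree-Fock critical point in a finite basis. A recent result of the same kind for discretized Kohn-Sham energies is [6]. Without discretization, preconditioned gradient methods are analyzed locally in [7] and tested from random data in [8]. Ashida [9] proved convergence, up to a two-state oscillation, of self-consistent field sequences in the whole space. Flows which recover orthonormality asymptotically are studied in [10] for linear operators with discrete spectrum. We have not found a published convergence theorem for the preconditioned or the nonlinear triangular flow.

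In this article we prove such a theorem for a flow which is preconditioned, nonlinear and set in the whole space. The main obstacle is that an orbital may escape to infinity. Following Lieb and Simon [11], we allow the Gram matrix to be smaller than the identity, and we add a chemical potential, as is done for instance in [12]. The new ingredient is a term which vanishes on orthonormal families and yields an identity for the determinant of the orthonormality defect. This identity forces the Lagrange multipliers to become negative. It is combined with the compactness and second-order arguments of Lions [13], the Łojasiewicz-Simon inequality [14, 15], and the usual cone argument for center-stable manifolds [16].

The flows and the results are given in Section II. Section III deals with the convergence of the occupied space, and Section IV with the nested subspaces. In Section V we explain why our preconditioning differs from that of [1].

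## II. PRECONDITIONED TRIANGULAR FLOWS

### A. The Linear Eigenvalue Problem

A family $\varphi=(\varphi_1,\dots,\varphi_N)$ is written as a matrix with $N$ columns. Thus $\varphi^t\xi$ is the matrix of the products $(\varphi_i,\xi_j)$, and $\varphi\varphi^t$ is the operator $u\mapsto\sum_i(\varphi_i,u)\varphi_i$. We put $\langle\varphi,\xi\rangle=\operatorname{tr}(\varphi^t\xi)$ and $\mathcal M=\{\varphi:\varphi^t\varphi=I\}$.

Let $B$ be a real symmetric matrix of size $n>N$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $u_i$. Set

$$\Lambda=\varphi^tB\varphi,\qquad R=B\varphi-\varphi\Lambda, \tag{1}$$

and let $\Omega(\Lambda)$ be the skew-symmetric matrix which coincides with $\Lambda$ above the diagonal. The flow of [1] is $\dot\varphi=-R+\varphi\,\Omega(\Lambda)$ on $\mathcal M$. Given a symmetric positive definite matrix $K$, we consider

$$\frac{d\varphi}{dt}=-(1-\varphi\varphi^t)KR+\varphi\,\Omega(\Lambda). \tag{2}$$

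Let $Q_*$ be the orthogonal projector on $\operatorname{Span}(u_{N+1},\dots,u_n)$, and $\omega_p$ the smallest eigenvalue of $Q_*KQ_*(B-\lambda_p)$ on that space. Define $\nu_N=\omega_N$, and $\nu_p=\min(\lambda_{p+1}-\lambda_p,\omega_p)$ for $p<N$.

**Theorem 2.1.** *Assume $\lambda_N<\lambda_{N+1}$. Along every trajectory of (2) in $\mathcal M$, the sub-energies $E_p=\frac12\sum_{i\le p}(B\varphi_i,\varphi_i)$ are nonincreasing, and $\operatorname{Span}\varphi$ converges to an invariant subspace of $B$. For almost every initial datum and every $p\le N$ with $\lambda_p<\lambda_{p+1}$, $\operatorname{Span}(\varphi_1,\dots,\varphi_p)$ converges to $\operatorname{Span}(u_1,\dots,u_p)$ like $O(e^{-\nu_pt})$.*

**Remark 2.1.** For $K=I$ we have $\nu_p=\lambda_{p+1}-\lambda_p$, which gives Theorem 4.1 of [1]. If $B+\sigma>0$ and $K\ge(\lambda_{N+1}+\sigma)(B+\sigma)^{-1}$, then $\omega_p\ge\lambda_{N+1}-\lambda_p$. Hence $\nu_p\ge\lambda_{p+1}-\lambda_p$, and this rate survives preconditioning.

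### B. The Hartree-Fock Equations

The orbitals are real and spinless. Let $h=-\Delta-\sum_mZ_m/|x-\bar x_m|$ for finitely many nuclei, with $Z_m>0$ and $Z=\sum_mZ_m$. Let $D(f,g)=\iint f(x)g(y)|x-y|^{-1}dx\,dy$. For any $\varphi\in H^1(\mathbb R^3)^N$, orthonormal or not, the energy is

$$\mathcal E(\varphi)=\sum_i(h\varphi_i,\varphi_i)+\mathcal I(\varphi),\qquad \mathcal I(\varphi)=\frac14\sum_{i,j}\iint\frac{|\varphi_i(x)\varphi_j(y)-\varphi_j(x)\varphi_i(y)|^2}{|x-y|}dx\,dy. \tag{3}$$

Its derivative is $2H(\varphi)\varphi$, where the Fock operator is given by

$$(H(\varphi)u,v)=(hu,v)+\sum_j\big[D(\varphi_j^2,uv)-D(\varphi_ju,\varphi_jv)\big].$$

Both $\mathcal E$ and $H$ depend only on the density matrix $\gamma=\varphi\varphi^t$. We denote by $\mathcal E_{N-1}$ the infimum of the energy over orthonormal families of $N-1$ orbitals, with $\mathcal E_0=0$.

Let $\mathcal V$ be $H^1(\mathbb R^3)$ or a Galerkin subspace. The preconditioner is any bounded, symmetric and coercive operator $K:\mathcal V'\to\mathcal V$, for instance $(1-\Delta)^{-1}$. For $c,\kappa>0$ we put

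$$B(\varphi)=H(\varphi)+c,\qquad F(\varphi)=\tfrac12\big(\mathcal E(\varphi)+c\operatorname{tr}\varphi^t\varphi\big).$$

We define $\Lambda$ and $R$ by (1) and consider

$$\frac{d\varphi}{dt}=-(1-\varphi\varphi^t)KR+\varphi\,\Omega(\Lambda)-\varphi\,(I-\varphi^t\varphi)\big(e^{\kappa\Lambda}-I\big). \tag{4}$$

On $\mathcal M$ this is (2), and it does not depend on $c$ or $\kappa$. In a Galerkin space with $K=I$, it is then the flow (44) of [1]. We treat three sets of initial data.

- **(a)** $\mathcal V=H^1(\mathbb R^3)$, $Z>N-1$ and $\mathcal D=\{\varphi:\varphi^t\varphi<I\}$. With $z=Z-N+1$ and $L=\max(\max_m|\bar x_m|,\,4\pi^2N^2/z)$, we require
$$0<c<\frac z{4L},\qquad \kappa>\frac{\ln N}c. \tag{5}$$
- **(b)** $\mathcal V=H^1(\mathbb R^3)$, $Z>N-1$ and $\mathcal D=\{\varphi\in\mathcal M:\mathcal E(\varphi)<\mathcal E_{N-1}\}$.
- **(c)** $N<\dim\mathcal V<\infty$ and $\mathcal D=\mathcal M$.

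Call a subset of a separable Hilbert space *flat* if some nonempty open cone contains no difference of two of its points. Such a set lies in a Lipschitz graph over a hyperplane, and its closure is flat. A $C^1$ diffeomorphism sends a flat set to a locally flat set. A subset of a manifold is *thin* if it is a countable union of sets which are flat in charts.

Thin sets are meagre. A flat set meets at most once each line whose direction is in its cone. Hence thin sets are Lebesgue null in finite dimension, and in a Hilbert space they are null for every nondegenerate Gaussian measure.

Below, operators are measured in the norm of $\mathcal L(\mathcal V',\mathcal V)$. The following is our main result.

**Theorem 2.2.** *In each of the cases (a), (b) and (c), the following holds.*

*(i) For every $\varphi^0\in\mathcal D$, the solution of (4) exists for all $t\ge0$, stays in $\mathcal D$, and $F$ is nonincreasing. The density matrix converges to a limit $\gamma_\infty$ which commutes with its Fock operator $H_\infty$. Moreover $\|\gamma(t)-\gamma_\infty\|\le C\delta(t)$, where $\delta(t)=e^{-\omega t}$ or $\delta(t)=(1+t)^{-\omega}$, with $C,\omega>0$ depending on the trajectory.*

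*(ii) There is a thin set $\mathcal N\subset\mathcal D$, invariant under $\varphi\mapsto\varphi U$ for $U\in O(N)$, with the following property. If $\varphi^0\notin\mathcal N$, then $\gamma_\infty$ is the spectral projector on the $N$ lowest eigenvalues $\varepsilon_1\le\dots\le\varepsilon_N$ of $H_\infty$. The bottom $\varepsilon_{N+1}$ of the remaining spectrum satisfies $\varepsilon_{N+1}>\varepsilon_N$, and the Hessian of $\mathcal E$ on $\mathcal M$ is nonnegative at the limit.*

*(iii) Let $\varphi^0\notin\mathcal N$. For all $U_0\in O(N)$ outside a closed Haar null set, the solution starting from $\varphi^0U_0$ satisfies, for every $p\le N$ with $g_p=\varepsilon_{p+1}-\varepsilon_p>0$,*

$$\Big\|\sum_{i\le p}\varphi_i(t)\varphi_i(t)^t-\Pi_p\Big\|\le C\Big(\delta(t)+e^{-g_pt}+\int_0^te^{-g_p(t-s)}\delta(s)\,ds\Big). \tag{6}$$

*Here $\Pi_p$ is the spectral projector of $H_\infty$ on $\varepsilon_1,\dots,\varepsilon_p$. If $\varepsilon_i$ is simple, or if $\delta$ is integrable, then $\varphi_i(t)$ converges in $H^1$ to a normalized eigenfunction for $\varepsilon_i$.*

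When $\delta(t)=e^{-\omega t}$ and $\omega\ne g_p$, the right-hand side of (6) is $O(e^{-\min(g_p,\omega)t})$. No gap or nondegeneracy is assumed, and case (a) has no restriction on the energy. For example, draw the $\varphi_i^0$ independently from one nondegenerate Gaussian law on $H^1$, conditioned on $\varphi^0\in\mathcal D$. This law is $O(N)$-invariant, so in case (a) all the conclusions hold almost surely.

**Remark 2.2.** For orthonormal data, (i) can fail above the threshold. Take the hydrogen atom, $N=1$ and $K=(h+\sigma)^{-1}$ with $\sigma$ large. If $\varphi^0\in\mathcal M$ is orthogonal to all eigenfunctions of $h$, then so is $\varphi(t)$, and $\gamma(t)$ cannot converge. The energy of such data can be arbitrarily close to $\mathcal E_0=0$.

## III. CONVERGENCE OF THE OCCUPIED SPACE

The matrix problem is treated together with case (c), taking $B(\varphi)=B$ and $F=\frac12\operatorname{tr}\varphi^tB\varphi$. We call these two the finite dimensional cases.

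### A. A Gradient Flow on a Larger Stiefel Manifold

Let $\psi$ solve (4) without the term containing $\Omega$, with $\psi(0)=\varphi^0$. This equation commutes with $\psi\mapsto\psi U$ for $U\in O(N)$. The solution of (4) starting from $\varphi^0U_0$ is therefore

$$\varphi=\psi U,\qquad \dot U=U\,\Omega\big(U^t\Lambda(\psi)U\big),\qquad U(0)=U_0. \tag{7}$$

In particular $\gamma=\psi\psi^t$. From now on $\Lambda$ and $R$ are evaluated at $\psi$, unless stated otherwise.

Let $d=N$ in case (a) and $d=0$ otherwise. We append to $\psi$ a matrix $a\in\mathbb R^{d\times N}$ and work on

$$\widehat{\mathcal M}=\{\Psi=(\psi,a)\in(\mathcal V\oplus\mathbb R^d)^N:\ \psi^t\psi+a^ta=I\}.$$

This is an analytic submanifold, with tangent space $\{\Xi:\Psi^t\Xi\text{ is skew-symmetric}\}$. We regard $F(\psi)$ as a function on it and set

$$\mathcal R=(B\psi,0)-\Psi\Lambda=(R,-a\Lambda).$$

Then $\Psi^t\mathcal R=0$, and $F'\cdot\Xi=\langle\mathcal R,\Xi\rangle$ for tangent $\Xi$.

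The function $m(x)=(e^{\kappa x}-1)/x$ is entire and positive on $\mathbb R$. So $\mathcal K(r,b)=(Kr,\,b\,m(\Lambda))$ is symmetric and coercive, uniformly for bounded $\Psi$. We consider the tangent vector field

$$\dot\Psi=X(\Psi)=-(1-\Psi\Psi^t)\mathcal K\mathcal R. \tag{8}$$

With $M=\Psi^t\mathcal K\mathcal R=\psi^tKR-a^ta\,(e^{\kappa\Lambda}-I)$, its components are

$$\dot\psi=-KR+\psi M,\qquad \dot a=a\big(e^{\kappa\Lambda}-I+M\big). \tag{9}$$

Since $a^ta=I-\psi^t\psi$, the first equation is exactly the equation for $\psi$. In case (a) the matrix $a(0)$ is invertible, and so is $a(t)$ by (9).

Along (8) we have $\dot F=-\langle\mathcal R,\mathcal K\mathcal R\rangle$. The sublevel sets of $F$ in $\widehat{\mathcal M}$ are bounded, because $\mathcal I\ge0$, $\|\psi_i\|_{L^2}\le1$ and $h\ge-\frac12\Delta-C$. The field $X$ is bounded and Lipschitz on bounded sets. Solutions are thus global for $t\ge0$, and along each of them

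$$\dot F\le-C^{-1}\|\mathcal R\|^2,\qquad \|\dot\Psi\|+\|M\|\le C\|\mathcal R\|. \tag{10}$$

The function $\|\mathcal R\|^2$ is integrable and Lipschitz in time, so $\mathcal R(t)\to0$.

At a critical point, where $\mathcal R=0$, the Hessian of $F$ on $\widehat{\mathcal M}$ is

$$\mathcal L(\Xi,\Xi)=F''(\psi)(\xi,\xi)-\operatorname{tr}(\Lambda\,\Xi^t\Xi),\qquad \Xi=(\xi,\alpha). \tag{11}$$

### B. Compactness and Convergence

**Proposition 3.1.** *For every $\varphi^0\in\mathcal D$, $\Psi(t)$ converges to a critical point $\Psi_\infty$, and $\|\Psi(t)-\Psi_\infty\|\le C\delta(t)$ with $\delta$ as in Theorem 2.2. The Hessian at $\Psi_\infty$ is the sum of a coercive form and a compact form.*

Two lemmas are needed in the whole space. The first one explains the last term of (4).

**Lemma 3.1.** *In cases (a) and (b), there are times $t_n\to\infty$ such that $\Lambda(t_n)\to\Lambda_*$ with $\Lambda_*<cI$.*

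**Proof.** In case (a), Liouville's formula applied to (9) gives

$$\ln|\det a(t)|=\ln|\det a(0)|+\int_0^t\big(\operatorname{tr}e^{\kappa\Lambda}-N+\operatorname{tr}M\big)\,ds. \tag{12}$$

The left-hand side is nonpositive since $a^ta\le I$, and $M\to0$. Hence $\liminf_{t\to\infty}\operatorname{tr}e^{\kappa\Lambda}\le N$. Along some sequence of times, the bounded matrix $\Lambda$ converges to $\Lambda_*$ with $\operatorname{tr}e^{\kappa\Lambda_*}\le N$. The largest eigenvalue of $\Lambda_*$ is at most $(\ln N)/\kappa$, which is less than $c$ by (5).

In case (b) we use the argument behind the Palais-Smale condition below the threshold (see [17]). Let $v\in\mathbb R^N$ be a unit vector, and rotate $\psi$ so that $\psi v$ is its last orbital. By (3), removing that orbital lowers the energy by $v^t(\Lambda-cI)v$. This quantity is thus at most $\mathcal E(\varphi^0)-\mathcal E_{N-1}<0$ at all times. ∎

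The second lemma is essentially due to Lions [13].

**Lemma 3.2.** *Let $\mathcal V=H^1(\mathbb R^3)$. Let $\Psi^n\in\widehat{\mathcal M}$ be bounded, with $\mathcal R(\Psi^n)\to0$ and $\Lambda(\Psi^n)\to\Lambda_*<cI$. Then a subsequence converges strongly to a critical point, at which $\mathcal L$ is the sum of a coercive form and a compact form.*

**Proof.** We use three standard facts:

- $D$ is continuous on $L^{6/5}\times L^{6/5}$, by the Hardy-Littlewood-Sobolev inequality.
- Multiplication by a fixed $H^1$ function is compact from $H^1$ to $L^{6/5}$.
- A potential in $L^2+L^6$ defines a compact form on $H^1$. This covers the nuclear potential and the potentials $(\psi_j\psi_k)*|x|^{-1}$.

Extract a subsequence such that $a^n$ converges and $\psi^n\to\psi$ weakly in $H^1$ and almost everywhere. With $P=cI-\Lambda_*>0$ we have

$$H(\psi^n)\psi^n+\psi^nP\to0\quad\text{in }(H^{-1})^N.$$

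For $u\in H^1$, the products $\psi^n_j\psi^n_k$ converge weakly and the products $\psi^n_lu$ converge strongly in $L^{6/5}$. Hence $H(\psi)\psi+\psi P=0$.

Define the equivalent norm $\|\xi\|_P^2=\|\nabla\xi\|_{L^2}^2+\operatorname{tr}(P\xi^t\xi)$. Pair the two relations with $\psi^n$ and $\psi$ respectively. The nuclear terms converge, and so

$$\|\psi^n\|_P^2+2\mathcal I(\psi^n)\longrightarrow\|\psi\|_P^2+2\mathcal I(\psi).$$

Fatou's lemma in (3) gives $\liminf\mathcal I(\psi^n)\ge\mathcal I(\psi)$. Therefore $\limsup\|\psi^n\|_P\le\|\psi\|_P$, and the convergence is strong.

At the limit, (11) is the sum of $\|\xi\|_P^2+|\alpha|^2$, a form in the finite dimensional variable $\alpha$, the nuclear term, and terms of the types $D(\psi_j\xi_k,\psi_l\xi_i)$ and $D(\psi_j\psi_k,\xi_l\xi_i)$. The first is coercive and the others are compact. ∎

We recall the Łojasiewicz-Simon inequality [14, 15]. Let $f$ be real analytic near a critical point $x_*$ of a Hilbert space, with $f''(x_*)$ Fredholm. Then for some $\theta\in(0,\frac12]$,

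$$|f(x)-f(x_*)|^{1-\theta}\le C\|f'(x)\|\quad\text{near }x_*.$$

One may take $\theta=\frac12$ in the Morse-Bott case, that is, when the nearby critical points form a manifold whose tangent space is $\ker f''(x_*)$.

**Proof (Proposition 3.1).** By the two lemmas, or by compactness in finite dimension, $\Psi(t_n)$ converges along some $t_n\to\infty$ to a critical point $\Psi_\infty$ with a Hessian of the stated form. The function $e(t)=F(\Psi(t))-F(\Psi_\infty)$ decreases to $0$. If it vanishes in finite time, the trajectory is stationary from then on.

Otherwise, apply the inequality in an analytic chart. It gives $e^{1-\theta}\le C\|\mathcal R\|$ while $\Psi(t)$ is in a fixed neighborhood of $\Psi_\infty$. By (10),

$$-\frac d{dt}e^\theta\ge C^{-1}e^{\theta-1}\|\mathcal R\|^2\ge C^{-1}\|\dot\Psi\|.$$

The length travelled in the neighborhood after time $t_n$ is at most $Ce(t_n)^\theta$. For large $n$ this is too small for the trajectory to leave. Hence $\Psi(t)\to\Psi_\infty$, with $\|\Psi(t)-\Psi_\infty\|\le Ce(t)^\theta$ for large $t$.

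Finally $\dot e\le-C^{-1}e^{2-2\theta}$. This gives an exponential rate if $\theta=\frac12$, and the rate $t^{-\theta/(1-2\theta)}$ otherwise. ∎

### C. Stable Limits

A critical point is called *stable* if $\mathcal L\ge0$ on the tangent space. Stability is preserved by $\Psi\mapsto\Psi U$ and by $(\psi,a)\mapsto(\psi,Oa)$, for orthogonal $U$ and $O$. Both maps commute with (8). The set $\mathcal N$ of those $\varphi^0\in\mathcal D$ whose limit is not stable is thus well defined and $O(N)$-invariant.

**Proposition 3.2.** *The set $\mathcal N$ is thin.*

**Proof.** Let $\Psi$ be a limit which is not stable. Its tangent space is the direct sum of $\{\Psi Y:Y^t=-Y\}$ and $\mathcal T=\{\Xi:\Psi^t\Xi=0\}$. Both $X'(\Psi)$ and $\mathcal L$ vanish on the first space, because every $\Psi U$ is critical.

Identify the dual of $\mathcal T$ with $\{r:\Psi^tr=0\}$. Then $\mathcal R'(\Psi)$ maps $\mathcal T$ to its dual and represents $\mathcal L$, and

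$$X'(\Psi)=-(1-\Psi\Psi^t)\mathcal K\,\mathcal R'(\Psi).$$

On this dual, $(1-\Psi\Psi^t)\mathcal K$ is symmetric and coercive. Its inverse defines an equivalent scalar product on $\mathcal T$. We extend it to the tangent space so that the two summands are orthogonal. Then $X'(\Psi)$ is self-adjoint, with quadratic form $-\mathcal L$.

Since $\mathcal L$ is coercive plus compact and is not nonnegative, the positive spectrum of $X'(\Psi)$ consists of finitely many eigenvalues, and there is at least one. So there are an orthogonal invariant splitting $\mathcal T_+\oplus\mathcal T_-$ and $\nu>0$ such that $\mathcal T_+\neq0$, $X'\ge\nu$ on $\mathcal T_+$, and $X'\le0$ on $\mathcal T_-$.

In a chart, take an open ball around $\Psi$ on which $X-X'(\Psi)$ has Lipschitz constant at most $\nu/4$. Let $x=x_++x_-$ be the difference of two trajectories which stay in this ball for all $t\ge0$, and let $q=|x_+|^2-|x_-|^2$. Whenever $q>0$,

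$$\dot q\ge2\nu|x_+|^2-\tfrac\nu2|x|^2\ge\nu q.$$

As $q$ is bounded, $q(0)\le0$. The points whose forward orbit stays in the ball therefore form a flat set, with cone $\{q>0\}$.

Countably many such balls cover all the limits which are not stable. A trajectory with such a limit belongs to one of the corresponding flat sets at some integer time. The time-$n$ maps are local diffeomorphisms, so these initial data form a thin subset of $\widehat{\mathcal M}$. This concludes the proof when $d=0$.

In case (a), the map $(\psi,O)\mapsto(\psi,O(I-\psi^t\psi)^{1/2})$ is a diffeomorphism from $\mathcal D\times O(N)$ onto $\widehat{\mathcal M}\cap\{\det a\ne0\}$. Hence $\mathcal N\times O(N)$ is thin. Fix a ball $G$ in a chart of $O(N)$, and cover $\mathcal N\times G$ by closed flat sets $\Gamma_n$. By Baire's theorem, for each $\psi\in\mathcal N$ there are $n$ and a ball $G'$ from a countable base such that $\{\psi\}\times G'\subset\Gamma_n$.

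Fix $n$ and $G'$, and take $(v,o)$ in the cone of $\Gamma_n$, with $v\neq0$. For small $s>0$, the ball $G'$ contains two points which differ by $so$. So two of the corresponding $\psi$ cannot differ by $sv'$ with $v'$ close to $v$. These $\psi$ form a locally flat set, and $\mathcal N$ is thin. ∎

**Proposition 3.3.** *If $\Psi_\infty$ is stable, then $\psi_\infty$ is orthonormal and spans eigenvectors for the $N$ lowest eigenvalues of $B(\psi_\infty)$. In the Hartree-Fock cases, $\varepsilon_N<\varepsilon_{N+1}$.*

**Proof.** Rotate $\Psi=\Psi_\infty$ so that $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_N)$, and fix $i$. Let $B_i$ be the operator $B$ built without the orbital $\psi_i$, and let $\widehat B_i=B_i\oplus0$. In the matrix case $B_i=B$.

As a function of $\psi_i$ alone, $F$ is $\frac12(B_i\psi_i,\psi_i)$ plus a constant. Also $B_i\psi_i=B\psi_i$, so that $\widehat B_i\Psi_i=\mu_i\Psi_i$. Varying only the $i$-th column in (11) gives

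$$\big((\widehat B_i-\mu_i)\chi,\chi\big)\ge0 \tag{13}$$

for all $\chi$ orthogonal to $\Psi_1,\dots,\Psi_N$. Since $\Psi_i$ is in the kernel of $\widehat B_i-\mu_i$, orthogonality to the $\Psi_j$ with $j\ne i$ is enough.

In case (a), consider the functions $u(x)=f(|x|)/|x|$ supported in $L\le|x|\le2L$, where $f$ is a combination of $\sin(k\pi(r-L)/L)$, $1\le k\le N$. They form a space of dimension $N$. One of them is normalized and orthogonal to the $\psi_j$, $j\ne i$.

We apply Newton's theorem to the radial density $u^2$. The nuclei contribute $-Z\int u^2/|x|$, and the other orbitals contribute at most $(N-1)\int u^2/|x|$. The exchange term is nonpositive. Thus

$$(B_iu,u)\le c+\frac{\pi^2N^2}{L^2}-\frac z{2L}\le c-\frac z{4L}<0.$$

Taking $\chi=(u,0)$ in (13) gives $\mu_i<0$ for every $i$. Since $a\Lambda=0$, we obtain $a=0$. So $\psi$ is orthonormal in all cases.

In the matrix case, (13) now says that $B\ge\max_i\mu_i$ on the orthogonal complement of $\psi$, as required. In the Hartree-Fock cases we follow [18]. For $u\ne0$ orthogonal to $\psi$,

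$$(Bu,u)=(B_iu,u)+\frac12\iint\frac{|\psi_i(x)u(y)-u(x)\psi_i(y)|^2}{|x-y|}dx\,dy>\mu_i\|u\|_{L^2}^2. \tag{14}$$

In the whole space, the essential spectrum of $B$ is $[c,\infty)$, and $\mu_i<c$ by Lemma 3.1. The bottom of the spectrum on the orthogonal complement is thus either $c$ or an eigenvalue. In finite dimension it is an eigenvalue. In each case, using (14), it is strictly larger than every $\mu_i$. ∎

## IV. CONVERGENCE OF THE NESTED SUBSPACES

It remains to study $U$ in (7). Let $\mu_1\le\dots\le\mu_N$ be the eigenvalues of $\Lambda_\infty=\lim\Lambda(t)$. By Proposition 3.1, $\|\Lambda(t)-\Lambda_\infty\|\le C\delta(t)$. Let $P_p(t)$ be the orthogonal projector on the first $p$ columns of $U(t)$.

**Lemma 4.1.** *Let $p<N$ and $g=\mu_{p+1}-\mu_p>0$, and let $P_p^\infty$ be the spectral projector of $\Lambda_\infty$ on $\mu_1,\dots,\mu_p$. For all $U_0$ outside a closed Haar null set,*

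$$\|P_p(t)-P_p^\infty\|\le C\Big(e^{-gt}+\int_0^te^{-g(t-s)}\delta(s)\,ds\Big). \tag{15}$$

**Proof.** For a symmetric matrix $S$, the matrix $S+\Omega(S)$ is upper triangular. So (7) reads $\dot U=-\Lambda U+UT$ with $T$ upper triangular. It follows that the first $p$ columns of $U(t)$ and of $G(t)U_0$ have the same span, where $\dot G=-\Lambda G$ and $G(0)=I$.

The exterior product $y(t)$ of the first $p$ columns of $G(t)U_0$ solves a linear equation on $\bigwedge^p\mathbb R^N$,

$$\dot y=-(\Gamma+\Gamma_1(t))y,\qquad \|\Gamma_1(t)\|\le\eta(t)=C\delta(t).$$

Here $\Gamma$ is symmetric. Its lowest eigenvalue $\mu=\mu_1+\dots+\mu_p$ is simple, and the next one is $\mu+g$.

For any nonzero solution of this equation, let $\tau$ be the tangent of the angle between $y$ and the lowest eigenline of $\Gamma$. While $\tau$ is finite, its upper right derivative satisfies

$$\dot\tau\le-g\tau+\eta(1+\tau)^2.$$

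Choose $t_*$ such that $\eta\le g/8$ on $[t_*,\infty)$. There are two possibilities.

- If $\tau<1$ at some time after $t_*$, this remains true. Then $\dot\tau\le-g\tau+4\eta$, so $\tau$ is bounded by the right-hand side of (15). In particular $\tau\to0$ and $t^{-1}\ln|y(t)|\to-\mu$.
- If $\tau\ge1$ on $[t_*,\infty)$, then $\frac d{dt}\ln|y|\le-\mu-g/2+g/8$ there.

The solutions of the second kind, together with $0$, are exactly those with $\limsup t^{-1}\ln|y|<-\mu$. They form a linear subspace, which is proper because solutions of the first kind exist. Their initial values thus lie in the kernel of a nonzero linear form.

As $U_0$ runs over either component of $O(N)$, the vectors $y(0)$ span $\bigwedge^p\mathbb R^N$. The form evaluated at $y(0)$ is therefore a nonzero analytic function of $U_0$ on each component, and its zero set is closed and null.

Finally, the cosine of the angle between two decomposable $p$-vectors is the product of the cosines of the principal angles between the two spaces. Hence $\|P_p-P_p^\infty\|\le\tau$. ∎

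### A. Linear Case

**Proof (Theorem 2.1).** In this proof $\Lambda$ and $R$ are evaluated at $\varphi$. Put $Q=1-\varphi\varphi^t$ and $K_\varphi=QKQ+1-Q$. Let $r_i$ be the component of $B\varphi_i$ orthogonal to $\mathcal S_p=\operatorname{Span}(\varphi_1,\dots,\varphi_p)$. The rotations inside $\mathcal S_p$ cancel in $\dot E_p$, and we get

$$\dot E_p=-\sum_{i\le p}\Big[(KR_i,R_i)+\sum_{p<j\le N}\Lambda_{ji}^2\Big]=-\sum_{i\le p}(K_\varphi r_i,r_i)\le0. \tag{16}$$

The span of $\varphi$ converges to an invariant subspace by Proposition 3.1. By Propositions 3.2 and 3.3, Lemma 4.1 and Fubini's theorem, almost every trajectory satisfies $\mathcal S_p\to\operatorname{Span}(u_1,\dots,u_p)$ for all $p\le N$ with $\lambda_p<\lambda_{p+1}$. Only the rate remains to be proved.

For large $t$, write $\mathcal S_p=\operatorname{Span}(u_i+\xi_i)_{i\le p}$ with $\xi_i\perp u_1,\dots,u_p$. The last sum in (16) does not depend on the choice of an orthonormal basis of $\mathcal S_p$. In a basis of the form $u_i+\xi_i+O(|\xi|^2)$ we find

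$$e_p:=E_p-\frac12\sum_{i\le p}\lambda_i=\frac12\sum_{i\le p}\big((B-\lambda_i)\xi_i,\xi_i\big)+O(|\xi|^4),\qquad r_i=(B-\lambda_i)\xi_i+O(|\xi|^2).$$

In particular $e_p$ is comparable to $|\xi|^2$.

Let $K_*=Q_*KQ_*+1-Q_*$. The space $\operatorname{Span}(u_{p+1},\dots,u_n)$ is invariant under $K_*$ and $B$. On it, the smallest eigenvalue of $K_*(B-\lambda_p)$ is $\nu_p$, and $B-\lambda_i\ge B-\lambda_p>0$ for $i\le p$. Hence

$$\big(K_*(B-\lambda_i)\xi_i,(B-\lambda_i)\xi_i\big)\ge\nu_p\big((B-\lambda_i)\xi_i,\xi_i\big),$$

and (16) gives

$$\dot e_p\le-\big(2\nu_p-C|\xi|-C\|Q-Q_*\|\big)e_p.$$

This first shows that $e_p$ and $e_N$ decay exponentially. The two error terms are then integrable in time, and Gronwall's lemma yields $e_p=O(e^{-2\nu_pt})$. ∎

### B. Nonlinear Case

**Proof (Theorem 2.2).** Part (i) follows from Section III A and Proposition 3.1. Indeed $H_\infty\psi_\infty=\psi_\infty(\Lambda_\infty-cI)$, so $H_\infty$ commutes with $\gamma_\infty$. Part (ii) follows from Propositions 3.2 and 3.3.

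For (iii), we have $\varepsilon_i=\mu_i-c$ and

$$\sum_{i\le p}\varphi_i\varphi_i^t=\psi P_p\psi^t,\qquad \Pi_p=\psi_\infty P_p^\infty\psi_\infty^t.$$

So (6) follows from Lemma 4.1 for $p<N$, and from (i) for $p=N$.

If $\varepsilon_i$ is simple, then $P_i-P_{i-1}$ converges to a rank one spectral projector of $\Lambda_\infty$, with the convention $P_0=0$. By continuity in time, the $i$-th column of $U$ converges, and so does $\varphi_i$.

Suppose finally that $\delta$ is integrable. We have $\Lambda_\infty=\mu_NI-\sum g_pP_p^\infty$, where the sum runs over the $p<N$ with $g_p>0$. Each matrix $U^tP_pU$ is diagonal. Therefore

$$\|\dot U\|=\|\Omega(U^t\Lambda U)\|\le C\Big(\delta+\sum\|P_p-P_p^\infty\|\Big),$$

which is integrable by (15). Thus $U(t)$ has a limit $U_\infty$, and $U_\infty^t\Lambda_\infty U_\infty=\operatorname{diag}(\mu_1,\dots,\mu_N)$. ∎

**Remark 4.1.** For $\varphi^0\notin\mathcal N$, the function $\delta$ can be taken exponential if $\mathcal E$ is Morse-Bott on $\mathcal M$ at the limit. This allows degeneracies due to symmetry. In case (a) the property passes to $\widehat{\mathcal M}$: since $\Lambda_\infty<0$, nearby critical points have $a=0$, and (11) splits with a positive definite block in $\alpha$.

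## V. PRECONDITIONING ON THE WHOLE TANGENT SPACE

The preconditioned triangular flow of [1, (45)–(46)] also changes the metric in the rotation directions. With a symmetric positive definite matrix $A$ in place of $I-\Delta_h$, it reads

$$\dot\varphi\in T_\varphi\mathcal M,\qquad \Pi(A\dot\varphi)=-R+\varphi\,\Omega(\Lambda), \tag{17}$$

where $\Pi$ is the Euclidean projector on $T_\varphi\mathcal M$, and $\Lambda$, $R$ are given by (1). In general this flow has no strict Lyapunov function.

**Proposition 5.1.** *For $N=n=6$, there are a symmetric matrix $B$ and a symmetric positive definite matrix $A$ for which (17) has a nonconstant periodic orbit.*

We need some notation. For orthonormal $u,v\in\mathbb R^6$, let $J=uv^t-vu^t$ and $P=uu^t+vv^t$. For skew-symmetric $S$, put $\ell(S)=\sum_{i<j}S_{ij}J_{ij}$ and $S^\perp=S-\ell(S)J$, so that $\ell(S^\perp)=0$. For symmetric $B$, put

$$B_\theta=e^{-\theta J}Be^{\theta J},\qquad f_B(\theta)=\ell(\Omega(B_\theta)).$$

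Both are trigonometric polynomials in $\theta$ of degree at most $2$.

**Lemma 5.1.** *One can choose $u,v$ so that every trigonometric polynomial of degree at most $2$ which vanishes at $0$ equals $f_B$ for some diagonal $B$.*

**Proof.** Write $\zeta_l=u_l+iv_l$. For small $s>0$, choose $u,v$ by orthonormalizing the pair given by

$$\zeta=(is,\ se^{i\pi/4},\ 1,\ is,\ se^{i\pi/4},\ i).$$

Let $(e_l)$ be the canonical basis and $B=e_le_l^t$. Then $f_B=\sum_{j<k}J_{jk}x_jx_k$, where

$$x=e^{-\theta J}e_l=e_l+(\operatorname{Re}\eta)u+(\operatorname{Im}\eta)v,\qquad \eta=(e^{i\theta}-1)\zeta_l.$$

Up to $o(s^2)$, $f_B$ equals $\operatorname{Im}(\bar\zeta_l\eta+\eta^2/2)$ for $l=1,2$, and $\operatorname{Im}(\zeta_l\eta+\eta^2/2)$ for $l=4,5$. After division by $s^2$, the limits for $l=1,2,4,5$ are

$$2\sin\theta-\tfrac12\sin2\theta,\qquad \sin\theta-\cos\theta+\tfrac12(\cos2\theta+1),\qquad -\tfrac12\sin2\theta,\qquad \tfrac12(\cos2\theta-1).$$

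They are linearly independent. The four functions $f_B$ vanish at $0$, so for small $s$ they span the required four dimensional space. ∎

**Proof (Proposition 5.1).** Take $u,v$ as in the lemma and $A=I-(1-\epsilon)P$, with $\epsilon>0$ small. Here $R=0$. Writing $\dot\varphi=Y\varphi$ with $Y$ skew-symmetric, (17) becomes

$$\tfrac12(AY+YA)=\varphi\,\Omega(\varphi^tB\varphi)\varphi^t.$$

The map $Y\mapsto\frac12(AY+YA)$ multiplies $J$ by $\epsilon$ and preserves $\ker\ell$. On $\ker\ell$ its eigenvalues are $(1+\epsilon)/2$ and $1$. Its inverse $\mathcal A_\epsilon$ on $\ker\ell$ is thus smooth and invertible at $\epsilon=0$, and it commutes with conjugation by $e^{\theta J}$. Consequently $\varphi=e^{\theta J}W$ solves (17) as soon as

$$\dot\theta=\epsilon^{-1}\ell(S),\qquad \dot W=(\mathcal A_\epsilon S^\perp)W,\qquad S=W\,\Omega(W^tB_\theta W)W^t.$$

We start from $\theta=0$ and $W=I$, with $B$ in the affine space

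$$\mathcal B=\{B:f_B=f_*\},\qquad f_*(\theta)=\tfrac54-\cos\theta.$$

Since $\ell(S)=f_*>0$ at $W=I$, we may use $\theta$ as the time variable. Then $dW/d\theta=\epsilon(\mathcal A_\epsilon S^\perp)W/\ell(S)$. The function

$$\Theta(\epsilon,\tau,B)=\epsilon^{-1}\log\varphi\big|_{\theta=2\pi+\epsilon\tau}$$

therefore extends smoothly to $\epsilon=0$, with

$$\Theta(0,\tau,B)=\tau J+\mathcal A_0\,\Omega(\bar B)^\perp,\qquad \bar B=\int_0^{2\pi}\frac{B_\theta}{f_*(\theta)}\,d\theta. \tag{18}$$

The Fourier coefficients of $1/f_*$ are proportional to $2^{-|k|}$, so none of them vanishes. Hence $B\mapsto\bar B$ is invertible on symmetric matrices. For the same reason, $f_B=f_*$ if and only if $f_{\bar B}=\bar f$, where

$$\bar f(\theta)=\int_0^{2\pi}\frac{f_*(\theta+\theta')}{f_*(\theta')}\,d\theta'.$$

Given $Y\in\ker\ell$, choose a symmetric $\bar B$ with $\Omega(\bar B)=Y+\bar f(0)J$. Then $f_{\bar B}(0)=\bar f(0)$. By Lemma 5.1 we can change the diagonal of $\bar B$, which does not affect $\Omega(\bar B)$, so that $f_{\bar B}=\bar f$.

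Thus (18) is an affine map from $\mathbb R\times\mathcal B$ onto the skew-symmetric matrices. By the implicit function theorem, $\Theta(\epsilon,\cdot,\cdot)$ has a zero for every small $\epsilon>0$. The corresponding trajectory returns to $\varphi=I$, and it is not constant because $\ell(S)>0$ along it. ∎

We do not claim that this orbit is attracting, or that it occurs for the particular choice $A=I-\Delta_h$.

## VI. CONCLUSION

The convergence theorem of [1] extends to arbitrary symmetric positive definite preconditioners, provided that the rotations among the orbitals are not preconditioned. It also extends to the Hartree-Fock functional in the whole space when $Z>N-1$. There the initial family is either orthonormal and below the ionization threshold, or has a Gram matrix smaller than the identity and any energy. The generic limit is an Aufbau solution with nonnegative Hessian, and it need not be a global minimizer.

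Two questions are left open for the continuous flow. One is generic convergence from exactly orthonormal data above the threshold. The other is the convergence of individual orbitals inside a multiple level when $\delta$ is not integrable. Time discretization has not been considered.
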